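# Sharp Rates for Projected Gradient in Gromov–Wasserstein Optimal Transport, Uniformly in the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The inexact projected gradient method (iPG) of Liang and Yang converges on every finite Gromov–Wasserstein optimal transport (GWOT) problem. We determine its speed when the samples are large. For Lipschitz kernels on a $d$-dimensional space, the averaged stationarity gap after $k$ iterations is $O(k^{-1/(d+2)})$, uniformly in the sample size. Near any smooth nondegenerate minimizer, the objective gap has exact order $k^{-2/(d+2)}$ until the sampling resolution is reached, and most of the mass occupies a fraction of order $k^{-d/(d+2)}$ of the entries. These exponents do not depend on conditioning. The worst-case exponent of the entropic proximal point algorithm does: it equals $\min\{1,2-2\lambda\}$, where $\lambda\in[0,1)$ measures the nonconvexity at the minimizer. The advantage that entropic steps enjoy in convex optimization over measures is therefore reversed exactly when $\lambda>(d+1)/(d+2)$. On explicit fused problems started from the product coupling, iPG reaches the resolution of $n$ samples in $\Theta(n^{1+2/d})$ iterations, while the entropic method can need an arbitrarily large power of $n$.

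## 1 Introduction

Consider compact metric spaces $\mathcal X,\mathcal Y$ with probability measures $\mu,\nu$ and continuous symmetric kernels $C_{\mathcal X},C_{\mathcal Y}$. Write $\Gamma(\mu,\nu)$ for the set of couplings, and put

$$Q(\pi,\sigma):=\iint C_{\mathcal X}(x,x')\,C_{\mathcal Y}(y,y')\,d\pi(x,y)\,d\sigma(x',y').$$

Up to an additive constant and a factor of two, squared-loss GWOT [13] is the case $c_0=0$ of

$$\min_{\pi\in\Gamma(\mu,\nu)}\ f(\pi):=\langle c_0,\pi\rangle-Q(\pi,\pi).\tag{1.1}$$

A nonzero continuous $c_0$ gives fused GWOT. The gradient and the stationarity gap are

$$c_\pi(x,y):=c_0(x,y)-2\int C_{\mathcal X}(x,x')C_{\mathcal Y}(y,y')\,d\pi(x',y'),\qquad \operatorname{gap}(\pi):=\max_{\sigma\in\Gamma(\mu,\nu)}\langle c_\pi,\pi-\sigma\rangle .$$

Liang and Yang [11] solve the finite problem by Euclidean gradient steps, with projections computed until a feasibility residual is small. They prove convergence without a rate. In their experiments the method produces sparse couplings and competes well with the entropic proximal point algorithm (PPA) of [15].

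Existing theory gives reasons to expect otherwise on large samples. As the samples approach a continuum, optimal couplings typically become singular. Their distance from the starting point then diverges, and the usual bounds for projected gradient become empty. For convex problems over measures, Euclidean steps suffer from this much more than entropic steps do [3].

This suggests a question: *how accurate and how sparse is the $k$-th iPG iterate on large samples, and must it lag behind the entropic iterate?* We find the exact orders near a nondegenerate minimizer and show that it need not lag. The main tool is an energy inequality in which the comparison coupling may change at every iteration, with no charge for its movement. PPA behaves differently because it responds to the average of all past gradients.

**Contributions.**

- **A global rate independent of the sample size.** Theorem 2.1 covers arbitrary marginals and Lipschitz kernels, including shortest-path metrics. Only one of the two spaces needs to be low-dimensional.
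- **Sharp local accuracy and sparsity.** Theorem 2.2 gives matching upper and lower bounds near every regular minimizer, for every sufficiently fine discretization and with inexact projections.
- **A threshold between the two geometries.** Theorem 2.3 determines the worst-case exponent of PPA. Section 3 shows that the ranking is reversed already for ellipsoids, and gives a finite-sample separation from the product coupling.

### 1.1 Related Work

**First-order methods over measures.** The closest work is by Chizat [3]. For convex objectives without marginal constraints, he obtains $O(k^{-q/(d+q)})$, $q\in\{1,2,4\}$, for additive updates and $O(k^{-1}\log k)$ for multiplicative ones, with examples showing tightness. We borrow his idea of comparing with a smoothed measure. A fixed comparison point does not suffice here (Remark 2.1). Gradient domination also gives rates for nonconvex projected gradient, as in Xiao [14], but through the diameter of the feasible set. On $n$ points that approach yields $O(n/k)$, which is weaker than Theorem 2.2 throughout the range $k\ll n^{1+2/d}$.

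**Regularized optimal transport.** The scale $\varepsilon^{1/(d+2)}$ is known for linear transport with a quadratic penalty of weight $\varepsilon$ [7, 8]. Those results concern one projection, whereas iPG composes projections for changing costs. We use the block approximation of [1] and the transfer of couplings between marginals from [6].

**Algorithms for GWOT.** Recent convergence analyses treat a fixed finite-dimensional problem [2, 11, 16] or a fixed entropic penalty [10, 12]. We know of no earlier sharp rate for iPG or PPA on unregularized GWOT in the large-sample limit. Our treatment of PPA uses two known ideas. Time averages of multiplicative updates follow best-response dynamics [9], and recursions with steps $1/k$ have eigenvalue-dependent exponents [4].

**Notation.** A coupling is identified with its density with respect to $\mu\otimes\nu$ when it has one, and $\|\cdot\|$ denotes the relevant $L^2$ norm. The couplings with square-integrable density form a closed convex set $\mathcal U$. The 2-Wasserstein distance is $\mathsf d_2$. Positive constants $c,C$ may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$.

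## 2 Convergence Rates That Are Uniform in the Sample Size

Let $L:=2\|C_{\mathcal X}\|_{\rm op}\|C_{\mathcal Y}\|_{\rm op}$, where the kernels act on $L^2(\mu)$ and $L^2(\nu)$. Then $f$ is $L$-smooth on $L^2(\mu\otimes\nu)$.

> **Algorithm 1: iPG in density form.**
>
> **Input:** $p_0\in\mathcal U$ and a step size $\eta>0$ with $\eta L\le1$.
>
> **For** $k=0,1,\dots$, set
> $$p_{k+1}=\operatorname{Proj}_{\mathcal U}\big(p_k-\eta c_{p_k}+\xi_k\big),$$
> where the errors satisfy $\epsilon:=\sum_k\sqrt{k+1}\,\|\xi_k\|\le1$.

**Relation to the residual test.** Take uniform marginals on $n$ and $m$ points. Run the method of [11] from a feasible $\Pi^0$, with inverse step size $\gamma$ and tolerances $\varepsilon_k$. Its step-size condition is $\eta L<1$ for $\eta=nm/\gamma$. Let $\Pi^{k,*}$ be the exact projection approximated by $\Pi^{k+1}$. By [11, Proposition 2.1 and the proof of Lemma B.1],

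$$\|\Pi^{k+1}-\Pi^{k,*}\|_F\le\omega\varepsilon_k,\qquad \omega=\max_I\|A_I^\dagger\|_2,$$

where $A_I$ ranges over column submatrices of the marginal constraint matrix.

Up to signs, $A_IA_I^\top$ is a graph Laplacian on $n+m$ vertices. Each positive eigenvalue has a unit eigenvector with zero sum that is supported on one component. This vector has an entry of modulus at least $(n+m)^{-1/2}$ and an entry of the opposite sign. Cauchy–Schwarz along a path between them shows that the eigenvalue is at least $(n+m)^{-2}$. Hence $\omega\le n+m$.

It follows that $p_0=nm\Pi^0$, $p_{k+1}=nm\Pi^{k,*}$ is a run of Algorithm 1, with $\xi_0=0$ and

$$\|\xi_k\|\le2\|nm\Pi^k-p_k\|\le(n+m)^2\varepsilon_{k-1}.$$

For example, $\varepsilon_k=(n+m)^{-2}(k+2)^{-3}$ is admissible. The computed matrices are then within $O(k^{-3})$ of $p_k$ in total variation.

The following inequality underlies both of our results on iPG. All remaining proofs are in the appendices.

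**Proposition 2.1 (Energy inequality).** *For every $k\ge0$, $\sigma\in\mathcal U$ and $a>0$,*

$$\frac{\|p_{k+1}\|^2-\|p_k\|^2}{2}+\eta\langle c_{p_k},p_k-\sigma\rangle\le(1+a)\eta\big(f(p_k)-f(p_{k+1})\big)+\frac{2\|\sigma\|^2}{a}+2a\|\xi_k\|^2+\|\xi_k\|\|p_{k+1}\|.\tag{2.1}$$

The terms that telescope do not involve $\sigma$, so $\sigma$ can be chosen afresh at each step.

**Theorem 2.1.** *Suppose that $c_0,C_{\mathcal X},C_{\mathcal Y}$ are bounded in modulus by $B$, and that $c_0$ and $C_{\mathcal X}$ are $B$-Lipschitz in their first argument. Suppose that, for each $h\in(0,1]$, the space $\mathcal X$ has a Borel partition into at most $Bh^{-d}$ cells of diameter at most $h$. If $p_0=\mu\otimes\nu$, then*

$$\frac1k\sum_{j<k}\operatorname{gap}(p_j)\le Ck^{-1/(d+2)},$$

*where $C$ depends only on $B$ and $\eta$.*

For sharp rates, we consider two manifolds matched by a diffeomorphism, and use that map to identify them. Thus let $M$ be a closed connected smooth manifold of dimension $d\ge1$. Let $\rho$ be a probability measure with smooth positive density, let $c_0,C_{\mathcal X},C_{\mathcal Y}$ be smooth on $M\times M$, and put $\pi^*:=(\mathrm{id},\mathrm{id})_\#\rho$.

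**Definition 2.1 (Regular minimizer).** We call $\pi^*$ *regular* if it satisfies two conditions.

1. **(First order)** There are smooth $u,v$ such that $D(x,y):=c_{\pi^*}(x,y)-u(x)-v(y)$ vanishes on the diagonal and is positive off it, and $g_x:=\nabla_y^2D(x,y)|_{y=x}$ is positive definite.
2. **(Second order)** Equip $M$ with the metric $g$. Let $\mathcal V$ be the space of $L^2(\rho)$ vector fields orthogonal to all gradients, and define the compact self-adjoint operator $\Lambda$ on $\mathcal V$ by
$$\langle\Lambda z,z'\rangle:=2\iint C_{\mathcal X}(x,x')\,\nabla_x\nabla_{x'}C_{\mathcal Y}(x,x')[z(x),z'(x')]\,d\rho(x)\,d\rho(x').$$
Then $\lambda:=\max(\{0\}\cup\operatorname{spec}\Lambda)<1$.

Smooth fields $z\in\mathcal V$ generate $\rho$-preserving flows. The second variation of $f$ along such a flow is $\|z\|^2-\langle\Lambda z,z\rangle$, by Lemma B.1. So, given the first condition, $\lambda\le1$ is necessary for local minimality.

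We measure the matching error and the effective support by

$$W(\pi)^2:=2\langle D,\pi\rangle\asymp\int\operatorname{dist}(x,y)^2\,d\pi,\qquad \operatorname{fill}(\pi):=\inf\{(\mu\otimes\nu)(S):\pi(S)\ge0.9\}.$$

For uniform finite marginals, $\operatorname{fill}(\pi)$ is the fraction of entries needed to carry 90% of the mass.

**Theorem 2.2.** *Let $\pi^*$ be regular. There are constants $r_0>r_*>0$ with the following property. Let $\mu,\nu$ be any probability measures on $M$ within $\mathsf d_2$-distance $\tau\ge0$ of $\rho$. Run Algorithm 1 with $\max\{W(p_0),\tau,\epsilon\}\le r_*$, and put $f_*:=\min\{f(\pi):\pi\in\Gamma(\mu,\nu),\ W(\pi)\le r_0\}$.*

1. ***(Upper bounds)*** *For all $k\ge1$,*
$$\|p_k\|^2+kW(p_k)^2\le C\big(\|p_0\|^2+k^{d/(d+2)}+k\tau^2\big).$$
2. ***(Exact rate)*** *For $\|p_0\|^{2+4/d}\le k\le c\tau^{-(d+2)}$,*
$$f(p_k)-f_*\asymp W(p_k)^2\asymp k^{-2/(d+2)}.$$
3. ***(Sparsity)*** *In the same range, $\operatorname{fill}(p_k)\asymp k^{-d/(d+2)}$.*

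*All constants depend only on $M,\rho,c_0,C_{\mathcal X},C_{\mathcal Y}$ and $\eta$.*

When $\tau=0$, the range of $k$ is unbounded. After a shift of index, the theorem then applies to every run that has $\pi^*$ as a weak accumulation point. For $n$-point samples with $\tau\asymp n^{-1/d}$ and bounded $\|p_0\|$, reaching a matching error of order $\tau$ takes $\Theta(n^{1+2/d})$ iterations.

**Remark 2.1 (Why the comparison coupling must move).** Displace $\pi^*$ by a small amount $r$ along a unit eigenfield with eigenvalue $\lambda$. The resulting coupling satisfies $\langle c_\pi,\pi-\pi^*\rangle=(\frac12-\lambda)r^2+O(r^3)$. For $\lambda>\frac12$, the segment toward the minimizer therefore starts uphill, and arguments that track the distance to a fixed approximation of $\pi^*$ fail.

For the entropic method this obstruction changes the rate. In the linearized form used as a baseline in [11], PPA is

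$$q_{k+1}=\operatorname*{argmin}_{\sigma\in\Gamma(\mu,\nu)}\ \eta\langle c_{q_k},\sigma\rangle+\mathrm{KL}(\sigma\,|\,q_k).\tag{2.2}$$

**Theorem 2.3.** *Let $\pi^*$ be regular, $\mu=\nu=\rho$, and $\eta>0$ arbitrary. Consider (2.2) with $\log q_0$ bounded.*

1. ***(Fast regime)*** *If $\lambda\le\frac12$ and $W(q_k)\to0$, then $f(q_k)-f(\pi^*)=k^{-1+o(1)}$.*
2. ***(Slow regime)*** *If $\lambda>\frac12$ and $W(q_k)\to0$, then $k^{2-2\lambda}\big(f(q_k)-f(\pi^*)\big)$ has a finite limit $A\ge0$.*
3. ***(Attainment)*** *If $\lambda>\frac12$, there are starting points with arbitrarily small $W(q_0)$ for which $W(q_k)\to0$ and $A>0$. These conclusions persist for all starting couplings whose density is within a factor of two of $q_0$.*

The starting points in Statement 3 also satisfy the hypothesis of Theorem 2.2. Thus iPG has the strictly better worst-case exponent if and only if

$$\lambda>\frac{d+1}{d+2}.$$

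**Remark 2.2 (Exceptional starting points).** The constant $A$ can vanish. It does so when $c_0=0$, $C_{\mathcal X}=C_{\mathcal Y}$ and $q_0$ is symmetric (Appendix C). Section 3.2 shows that starting from the product coupling does not prevent the slow rate in general.

## 3 Analytical Benchmarks

### 3.1 Matching a shape with a copy of itself

**Proposition 3.1.** *Let $M$ be embedded in a Euclidean space, with $c_0=0$ and $C_{\mathcal X}=C_{\mathcal Y}=|x-x'|^2$.*

1. ***(Regularity)*** *If only finitely many self-maps of $M$ preserve both $\rho$ and Euclidean distances, then $\pi^*$ is regular.*
2. ***(Ellipsoids)*** *Let $M\subset\mathbb R^{d+1}$ be an ellipsoid with distinct semi-axes $\ell_i$, and let $\rho$ be the linear image of the uniform measure on $\mathbb S^d$. Then, for all $i\ne j$,*
$$\frac1\lambda\le1+\frac{d+2}{d+3}\Big(\frac{\ell_i}{\ell_j}-\frac{\ell_j}{\ell_i}\Big)^2.$$

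For ellipsoids in $\mathbb R^3$, the ranking is reversed whenever two semi-axes are within a factor $4/3$. If their ratio is $1.1$, iPG has exponent $1/2$ and the worst-case exponent of PPA is below $0.06$.

### 3.2 Spheres, starting from the product coupling

Let $\rho$ be uniform on $\mathbb S^d\subset\mathbb R^N$, where $N=d+1$. For $t>0$, consider the fused problem

$$c_0(x,y)=-\langle x,y\rangle-t\,x_1y_2,\qquad C_{\mathcal X}(x,x')=x_1x_1',\qquad C_{\mathcal Y}(y,y')=Ny_2y_2'.\tag{3.1}$$

**Theorem 3.1.** *For every $d\ge1$ and $\lambda\in(\frac12,1)$, there is $t>0$ such that (3.1) has a unique stationary coupling in $\Gamma(\rho,\rho)$. This coupling is induced by a rotation and is regular with the prescribed $\lambda$. Let $\mu,\nu$ be within a sufficiently small $\mathsf d_2$-distance $\tau$ of $\rho$, and start both methods at $\mu\otimes\nu$.*

1. ***(iPG)*** *If $\epsilon$ is sufficiently small, then $W(p_k)^2\le C(k^{-2/(d+2)}+\tau^2)$ for all $k\ge1$. Moreover, $W(p_k)^2\asymp k^{-2/(d+2)}$ for $C\le k\le c\tau^{-(d+2)}$.*
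2. ***(PPA)*** *There is $\eta_0$ such that, for every step size $\eta\ge\eta_0$,*
$$W(q_k)^2\ge c\,k^{-(2-2\lambda)}\qquad\text{for }1\le k\le c\,\tau^{-1/(1-\lambda)}.$$

*The constants are independent of $\mu,\nu,\tau$. Those in Statement 2 are also independent of $\eta$.*

For $n$-point samples with $\tau\asymp n^{-1/d}$, iPG reaches an error of order $\tau$ in $\Theta(n^{1+2/d})$ iterations. PPA needs $\Omega(n^{1/(d(1-\lambda))})$ iterations, and this exponent is unbounded as $\lambda\to1$.

## 4 Conclusions

Near a regular GWOT minimizer, the dimension alone determines the exponents at which iPG improves and concentrates its coupling. The exponent of PPA deteriorates with the conditioning and can be arbitrarily small. So the choice of geometry for GWOT cannot be inferred from the convex theory.

The results have several limits. They count outer iterations at a constant step size, and do not measure inner work or cover the adaptive steps used in the experiments of [11]. The sharp rates require smooth kernels and a minimizer induced by a diffeomorphism. We do not claim that Theorem 2.1 is sharp. Finally, Theorem 2.2 bounds the number of nonzero entries only from below; its upper bound concerns the entries that carry most of the mass.

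## A Proofs of Proposition 2.1 and Theorem 2.1

**Lemma A.1 (Block approximation and transfer).** *Let $\sigma\in\Gamma(\mu,\nu)$.*

1. *Partition $\mathcal X$ into $N_h$ cells of diameter at most $h$. Draw $(x,y)\sim\sigma$ and resample $x$ from $\mu$ conditioned on its cell. The resulting coupling $\sigma^h$ satisfies $\|\sigma^h\|^2\le N_h$ and $\mathrm{KL}(\sigma^h|\mu\otimes\nu)\le\log N_h$.*
2. *If $\mathsf d_2(\mu,\mu')\le\tau$ and $\mathsf d_2(\nu,\nu')\le\tau$, there is $\sigma'\in\Gamma(\mu',\nu')$ with $\mathsf d_2(\sigma,\sigma')\le2\tau$ and $\|\sigma'\|\le\|\sigma\|$.*

*Proof.* For a cell $A$ of positive mass, $\sigma(A\times\cdot)$ has a density $r_A\le1$ with respect to $\nu$, and $\int r_A\,d\nu=\mu(A)$. The density of $\sigma^h$ on $A\times\mathcal Y$ is $r_A(y)/\mu(A)$. This cell contributes $\int r_A^2\,d\nu/\mu(A)\le1$ to the squared norm. Jensen's inequality gives the entropy bound.

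For the second claim, move $x$ and $y$ independently by the Markov kernels of optimal couplings from $\mu$ to $\mu'$ and from $\nu$ to $\nu'$. The product kernel sends $\mu\otimes\nu$ to $\mu'\otimes\nu'$, so by Jensen's inequality it does not increase $L^2$ norms of densities. ∎

**Proof of Proposition 2.1.** Write $c_k=c_{p_k}$, $f_k=f(p_k)$, $\delta_k=p_{k+1}-p_k$ and $e_k=\|\xi_k\|$. The projection satisfies

$$\eta\langle c_k,p_{k+1}-\sigma\rangle\le\langle\delta_k-\xi_k,\sigma-p_{k+1}\rangle\qquad(\sigma\in\mathcal U).\tag{A.1}$$

Smoothness and $\eta L\le1$ give

$$-\eta\langle c_k,\delta_k\rangle\le\eta(f_k-f_{k+1})+\tfrac12\|\delta_k\|^2.\tag{A.2}$$

Take $\sigma=p_k$ in (A.1), and use (A.2) together with $e_k\|\delta_k\|\le\frac14\|\delta_k\|^2+e_k^2$. This yields

$$\eta\langle c_k,\delta_k\rangle\le e_k^2,\qquad \tfrac14\|\delta_k\|^2\le\eta(f_k-f_{k+1})+e_k^2.\tag{A.3}$$

For general $\sigma$, add (A.1) and (A.2). Since $2\langle\delta_k,p_{k+1}\rangle=\|p_{k+1}\|^2-\|p_k\|^2+\|\delta_k\|^2$, the left side of (2.1) is at most

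$$\eta(f_k-f_{k+1})+(\|\delta_k\|+e_k)\|\sigma\|+e_k\|p_{k+1}\|.$$

The middle term is at most $\frac a4\|\delta_k\|^2+ae_k^2+\frac2a\|\sigma\|^2$. Applying (A.3) proves (2.1). ∎

**Proof of Theorem 2.1.** Since $|f|\le B+B^2$ on couplings, (A.3) gives $\sum_k\|\delta_k\|^2\le C$. Also $\|p_0\|\ge1$. Hence, for any starting point,

$$\|p_k\|\le\|p_0\|+C\sqrt k,\qquad \sum_ke_k\|p_{k+1}\|\le C\|p_0\|,\qquad \sum_k(k+1)e_k^2\le\epsilon^2.\tag{A.4}$$

At iteration $j$, let $\sigma$ be the block approximation of a coupling that attains $\operatorname{gap}(p_j)$. The cost $c_{p_j}$ is $(B+2B^2)$-Lipschitz in $x$, so $\langle c_{p_j},p_j-\sigma\rangle\ge\operatorname{gap}(p_j)-Ch$. Summing (2.1) with a fixed $a\ge1$ gives

$$\sum_{j<k}\operatorname{gap}(p_j)\le C\big(a+kh+kh^{-d}/a\big).$$

Choose $h=k^{-1/(d+2)}$ and $a=k^{(d+1)/(d+2)}$. ∎

## B Proof of Theorem 2.2

For probability measures $\pi,\sigma$ on $M\times M$, define

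$$\Delta(\pi):=\langle D,\pi\rangle-Q(\pi-\pi^*,\pi-\pi^*),\qquad J(\pi,\sigma):=\langle D,\sigma\rangle-2Q(\pi-\pi^*,\sigma-\pi^*).$$

The difference $f-\Delta$ is constant on $\Gamma(\mu,\nu)$, and equals $f(\pi^*)$ on $\Gamma(\rho,\rho)$. If $\sigma,\sigma'$ have the same marginals, then

$$\langle c_\pi,\sigma-\sigma'\rangle=J(\pi,\sigma)-J(\pi,\sigma').$$

The kernel of $Q$ has bounded mixed derivatives. The function $\sqrt D$ is Lipschitz because $D$ is smooth and nonnegative. Therefore

$$|Q(\pi-\pi',\sigma-\sigma')|\le C\,\mathsf d_2(\pi,\pi')\,\mathsf d_2(\sigma,\sigma'),\qquad |W(\pi)-W(\pi')|\le C\,\mathsf d_2(\pi,\pi').\tag{B.1}$$

In particular, if $\pi,\sigma$ are within distance $r$ of $\pi^*$, and $\pi',\sigma'$ are within distance $h$ of $\pi,\sigma$ respectively, then

$$|\Delta(\pi)-\Delta(\pi')|+|J(\pi,\sigma)-J(\pi',\sigma')|\le Ch(r+h).\tag{B.2}$$

Moving $(x,y)$ to $(x,x)$ also shows that $\mathsf d_2(\pi,\pi^*)\le C(W(\pi)+\tau)$ on $\Gamma(\mu,\nu)$.

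We next attach a vector field to each coupling. Since $D=\frac12\operatorname{dist}^2+O(\operatorname{dist}^3)$, there is a Borel field $s(x,y)\in T_xM$ with $|s|^2=2D$ everywhere and $s(x,y)=\exp_x^{-1}y+O(\operatorname{dist}(x,y)^2)$ near the diagonal. Let $\mathsf P$ be the orthogonal projection onto $\mathcal V$. For $\pi\in\Gamma(\rho,\rho)$, put

$$w_\pi:=\mathsf P\big(x\mapsto\mathbb E_\pi[s(x,y)\mid x]\big),\qquad W_\pi:=W(\pi).$$

Both $w_\pi$ and $W_\pi^2$ are affine in $\pi$, and $\|w_\pi\|\le W_\pi$.

For a smooth $z\in\mathcal V$, let $\sigma[z]$ be the coupling induced by its time-one flow. If $z/r$ lies in a fixed bounded subset of $C^\infty$, the displacement $s$ along this coupling is $z+O(r^2)$. Hence

$$w_{\sigma[z]}=z+O(r^2),\qquad W_{\sigma[z]}=\|z\|+O(r^2).\tag{B.3}$$

**Lemma B.1 (Second-order expansion).** *Let $\pi,\sigma\in\Gamma(\rho,\rho)$ and $\pi^+:=\sigma[\Lambda w_\pi]$. Then*

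$$\Delta(\pi)=\tfrac12W_\pi^2-\tfrac12\langle\Lambda w_\pi,w_\pi\rangle+O(W_\pi^3),\tag{B.4}$$

$$\langle c_\pi,\sigma-\pi^+\rangle=\tfrac12\big(W_\sigma^2-\|w_\sigma\|^2\big)+\tfrac12\|w_\sigma-\Lambda w_\pi\|^2+O\big(W_\pi^3+W_\pi W_\sigma^2\big).\tag{B.5}$$

*Proof.* For smooth $\varphi$ on $M\times M$, put $\partial\varphi(x):=\nabla_y\varphi(x,y)|_{y=x}$. Write $\partial\varphi=\mathsf P\partial\varphi+\nabla\chi$, where $\chi$ has mean zero and solves a weighted Poisson equation. By elliptic regularity, $\chi$ stays bounded in $C^\infty$ when $\varphi$ does. Subtracting $\chi(y)$ from $\varphi$ does not change $\langle\varphi,\pi-\pi^*\rangle$. Taylor expansion of $\varphi(x,y)-\chi(y)$ around $y=x$ thus gives

$$\langle\varphi,\pi-\pi^*\rangle=\langle\partial\varphi,w_\pi\rangle+O(W_\pi^2),\tag{B.6}$$

uniformly on bounded subsets of $C^\infty$.

Apply this to $\psi:=c_{\pi^*}-c_\sigma$, which is $O(W_\sigma)$ in every $C^j$ norm. We get

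$$2Q(\pi-\pi^*,\sigma-\pi^*)=\langle\partial\psi,w_\pi\rangle+O(W_\sigma W_\pi^2).$$

By Fubini's theorem, $\langle\partial\psi,w_\pi\rangle=\langle\psi',\sigma-\pi^*\rangle$, where

$$\psi'(x',y'):=2\int C_{\mathcal X}(x,x')\langle\nabla_xC_{\mathcal Y}(x,y'),w_\pi(x)\rangle\,d\rho(x).$$

Both $\psi'$ and $\mathsf P\partial\psi'=\Lambda w_\pi$ are $O(W_\pi)$ in every $C^j$ norm. A second use of (B.6) yields

$$2Q(\pi-\pi^*,\sigma-\pi^*)=\langle\Lambda w_\pi,w_\sigma\rangle+O\big(W_\pi W_\sigma(W_\pi+W_\sigma)\big).$$

This proves (B.4), and shows that $J(\pi,\sigma)=\frac12W_\sigma^2-\langle\Lambda w_\pi,w_\sigma\rangle$ up to the same error. By (B.3), $J(\pi,\pi^+)=-\frac12\|\Lambda w_\pi\|^2+O(W_\pi^3)$. Subtracting gives (B.5). ∎

**Lemma B.2 (Growth and comparison).** *There are $r_0,\kappa>0$ such that the following holds for $\tau\le r_0$ and $p\in\Gamma(\mu,\nu)$ with $W(p)\le r_0$. First,*

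$$\kappa W(p)^2-C\tau^2\le\Delta(p)\le C\big(W(p)^2+\tau^2\big).\tag{B.7}$$

*Second, for every $h\in(0,1]$, some $\sigma\in\mathcal U$ satisfies*

$$\|\sigma\|^2\le Ch^{-d},\qquad \langle c_p,p-\sigma\rangle\ge\kappa\Delta(p)-C(h^2+\tau^2).\tag{B.8}$$

*Proof.* Transfer $p$ to $\pi\in\Gamma(\rho,\rho)$ by Lemma A.1, so that $W_\pi=W(p)+O(\tau)$. We have $\|w_\pi\|\le W_\pi$ and $I-\Lambda\succeq(1-\lambda)I$. For small $r_0$, Lemma B.1 therefore gives

$$\tfrac14(1-\lambda)W_\pi^2\le\Delta(\pi)\le CW_\pi^2,\qquad J(\pi,\pi)-J(\pi,\pi^+)\ge\tfrac14(1-\lambda)^2W_\pi^2.$$

The first estimate, (B.2) and Young's inequality prove (B.7).

Next transfer $\pi^+$ to $\Gamma(\mu,\nu)$, and let $\sigma$ be its block approximation at scale $h$. Then $\|\sigma\|^2\le Ch^{-d}$ and $\mathsf d_2(\sigma,\pi^+)\le2\tau+h$. By (B.2),

$$\langle c_p,p-\sigma\rangle\ge\tfrac14(1-\lambda)^2W_\pi^2-C(h+\tau)(W_\pi+h+\tau).$$

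Young's inequality and the upper bound in (B.7) give (B.8), after decreasing $\kappa$. ∎

**Proof of Theorem 2.2.** Write $W_k=W(p_k)$ and $\Delta_k=\Delta(p_k)$.

**Statement 1.** We first show that $W_k\le r_0$ for all $k$. The first inequality in (A.3) reads $J(p_k,p_{k+1})\le J(p_k,p_k)+e_k^2/\eta$. By (B.1),

$$W_{k+1}^2\le W_k^2+C(W_k+\tau)(W_k+W_{k+1}+\tau)+C\epsilon^2.$$

Hence $W_{k+1}\le C_1(W_k+\tau+\epsilon)$. The second inequality in (A.3) gives $\Delta_k\le\Delta_0+\epsilon^2/\eta\le Cr_*^2$ for all $k$. By (B.7), $W_k\le r_0$ then implies $W_k\le C_2r_*$. If $C_1(C_2+2)r_*\le r_0$, the claim follows by induction.

Now use (2.1) with $a=\kappa(k+1)$ and with $\sigma$ from (B.8) at scale $h=(k+1)^{-1/(d+2)}$. The quantity

$$E_k:=\tfrac12\|p_k\|^2+\eta(1+\kappa k)\Delta_k$$

then satisfies

$$E_{k+1}\le E_k+C\big((k+1)^{-2/(d+2)}+\tau^2\big)+2\kappa(k+1)e_k^2+e_k\|p_{k+1}\|.$$

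Summing and using (A.4), we obtain $E_k\le C(\|p_0\|^2+k^{d/(d+2)}+k\tau^2)$. The lower bound in (B.7) completes the proof.

**Statement 2.** Put $h_k=k^{-1/(d+2)}$. In the stated range, Statement 1 gives $\|p_k\|^2\le Ch_k^{-d}$ and $W_k\le Ch_k$.

Transfer $p_k$ to $\pi\in\Gamma(\rho,\rho)$. By Markov's inequality, half of the mass of $\pi$ lies in $\{\operatorname{dist}(x,y)\le CW_\pi\}$. This set has $\rho\otimes\rho$-measure at most $CW_\pi^d$. Cauchy–Schwarz and $\|\pi\|\le\|p_k\|$ give $1\le Ch_k^{-d}W_\pi^d$. Thus $W_k\ge ch_k-C\tau$.

Transferring $\pi^*$ to $\Gamma(\mu,\nu)$ produces a coupling with $W=O(\tau)$. By (B.7), the minimum of $\Delta$ on $\{W\le r_0\}$ therefore has modulus $O(\tau^2)$. So $f(p_k)-f_*=\Delta_k+O(\tau^2)$. The ratio $\tau/h_k$ is as small as we wish if the constant in $k\le c\tau^{-(d+2)}$ is small. The claim now follows from (B.7).

**Statement 3.** Cauchy–Schwarz gives $\operatorname{fill}(p_k)\ge0.81\|p_k\|^{-2}\ge ch_k^d$.

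For the upper bound, fix $r>0$ and an optimal coupling of $\nu$ and $\rho$. Let $B_r$ be the set of points $y$ that it moves farther than $r$ with conditional probability greater than $\frac12$. Then $\nu(B_r)\le2\tau^2/r^2$. Outside $B_r$, a ball of radius $r$ has $\nu$-mass at most twice the $\rho$-mass of the concentric ball of radius $2r$. Hence

$$S:=\{(x,y):\operatorname{dist}(x,y)\le r,\ y\notin B_r\}$$

has product measure at most $Cr^d$, while $p_k(S^c)\le C(W_k^2+\tau^2)/r^2$. Take $r$ to be a large constant multiple of $h_k$. ∎

## C Proof of Theorem 2.3

We allow the iteration to start at an index $K\ge0$. Suppose that

$$\log q_K(x,y)=\zeta(x,y)-\eta Kc_{\sigma_0}(x,y)+\varphi(x)+\psi(y),$$

where $\zeta,\varphi,\psi$ are bounded and $\sigma_0$ is a coupling. An arbitrary start corresponds to $K=0$ and $\zeta=\log q_0$. For $k\ge\max\{K,1\}$, set

$$\bar q_k:=\frac1k\Big(K\sigma_0+\sum_{j=K}^{k-1}q_j\Big).$$

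**Lemma C.1 (PPA responds to its time average).** *For any marginals $\mu,\nu$ on $M$, the coupling $q_k$ minimizes*

$$\eta k\langle c_{\bar q_k},\sigma\rangle-\langle\zeta,\sigma\rangle+\mathrm{KL}(\sigma|\mu\otimes\nu)\tag{C.1}$$

*over $\Gamma(\mu,\nu)$. Moreover, for every $\sigma\in\Gamma(\mu,\nu)$,*

$$\langle c_{\bar q_k},q_k-\sigma\rangle\le\theta_k:=C\,\frac{\|\zeta\|_\infty+\log(2+\eta k)}{\eta k},$$

*with $C$ independent of $\eta,K,\mu,\nu$.*

*Proof.* For a bounded cost $c$, the minimizer of $\langle c,\sigma\rangle+\mathrm{KL}(\sigma|\mu\otimes\nu)$ over couplings has log-density $-c(x,y)+\varphi(x)+\psi(y)$ with bounded $\varphi,\psi$ [5]. Since $c_\pi$ is affine in $\pi$, induction gives $\log q_k=\zeta-\eta kc_{\bar q_k}+\varphi_k(x)+\psi_k(y)$. Thus (C.1) equals $\mathrm{KL}(\sigma|q_k)$ plus a constant. For the second claim, compare $q_k$ with $\sigma^h$ at $h=1/(2+\eta k)$ and use Lemma A.1. ∎

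We will use the elementary bound

$$\theta_k\le C_\alpha\theta_i(i/k)^\alpha\qquad(k\ge i\ge1,\ 0<\alpha<1).\tag{C.2}$$

**Proof of Theorem 2.3.** Let $w_k,W_k$ refer to $q_k$, and $\bar w_k,\bar W_k$ to $\bar q_k$. Put

$$Z_k^2:=W_k^2-\|w_k\|^2+\|w_k-\Lambda\bar w_k\|^2 .$$

Then $W_k^2\le2Z_k^2+2\|\Lambda\bar w_k\|^2$. Lemma C.1 and (B.5) give $Z_k^2\le2\theta_k+C\bar W_k(\bar W_k^2+W_k^2)$. For small $\bar W_k$, we deduce

$$Z_k^2\le C(\theta_k+\bar W_k^3).\tag{C.3}$$

The averages obey

$$\bar w_{k+1}=\frac{(k+\Lambda)\bar w_k+(w_k-\Lambda\bar w_k)}{k+1},\qquad \bar W_{k+1}^2=\frac{k\bar W_k^2+W_k^2}{k+1}.\tag{C.4}$$

Let $\beta:=\min\{1,2-2\lambda\}$ and fix $\beta'\in(0,\beta)$. For $a>0$, put $V_k:=\|\bar w_k\|^2+a\bar W_k^2$. We have $\|k+\Lambda\|\le k+\lambda$ once $k\ge\|\Lambda\|$. For large $k$ and small $\bar W_k$, (C.3), (C.4) and Young's inequality therefore give

$$(k+1)(V_{k+1}-V_k)\le-\big(2-2\lambda-a-2a\|\Lambda\|^2\big)\|\bar w_k\|^2-a\bar W_k^2+C_a(\theta_k+\bar W_k^3).$$

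Choose $a$ so that the first bracket is at least $\beta'$. Then choose $r_1$ small enough that (C.3) holds for $\bar W_k\le r_1$ and $C_ar_1\le a(1-\beta')$. There is $k_1\ge\max\{1,\|\Lambda\|\}$, independent of the start, such that

$$V_{k+1}\le\Big(1-\frac{\beta'}{k+1}\Big)V_k+\frac{C\theta_k}{k+1}\qquad\text{if }k\ge k_1\text{ and }\bar W_k\le r_1.$$

Iterating from $i\ge k_1$ and using (C.2) with $\alpha>\beta'$, we obtain

$$V_k\le C(V_i+\theta_i)(i/k)^{\beta'}\qquad\text{if }\bar W_j\le r_1\text{ for }i\le j<k.\tag{C.5}$$

If $W_k\to0$, then $\bar W_k\to0$, so (C.5) holds from some $i$ onward.

**Statement 1.** Here $\beta=1$, so both $\bar W_k$ and $W_k$ are at most $k^{-1/2+o(1)}$.

For the lower bound, fix $\alpha>\frac12$. In (C.1), compare $q_k$ with the block approximation of $\bar q_k^+$ at scale $h=k^{-\alpha}$. By (B.2) and (B.5),

$$\mathrm{KL}(q_k|\rho\otimes\rho)\le d\log(1/h)+C+Ck\big(h\bar W_k+h^2+\bar W_k^3+\bar W_kW_k^2\big)\le d\alpha\log k+C.$$

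The Gibbs variational inequality gives

$$\mathrm{KL}(q_k|\rho\otimes\rho)\ge-\tfrac12-\log\iint e^{-D/W_k^2}\,d\rho\,d\rho\ge d\log(1/W_k)-C.$$

Thus $W_k\ge ck^{-\alpha}$. Finally, $f(q_k)-f(\pi^*)\asymp W_k^2$ by (B.7).

**Statement 2.** Now $\beta=2-2\lambda<1$. Choose $\beta'<\beta$ so that $\alpha:=3\beta'/2$ lies in $(\beta,1)$. By (C.2), (C.3) and (C.5),

$$Z_k\le CH_i(i/k)^{\alpha/2},\qquad H_i^2:=\theta_i+(V_i+\theta_i)^{3/2}.$$

Let $\phi_k:=\prod_{j=i}^{k-1}\frac{j+\lambda}{j+1}$. Then $\phi_k\asymp(i/k)^{\beta/2}$, and $k^{\beta/2}\phi_k$ has a positive limit. Since $\alpha>\beta$,

$$Z_k=o(\phi_k),\qquad \sum_{k\ge i}\frac{Z_k}{(k+1)\phi_{k+1}}\le CH_i.$$

By (C.4), each step multiplies $\bar w_k/\phi_k$ by $(k+\Lambda)/(k+\lambda)$ and adds an error bounded by the corresponding term of this sum. These operators are contractions. Their products, starting at any index, converge strongly to the projection $\mathsf P_\lambda$ onto $\ker(\Lambda-\lambda I)$. Consequently,

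$$\bar w_k/\phi_k\to w_\infty\in\ker(\Lambda-\lambda I),\qquad \|w_\infty-\mathsf P_\lambda\bar w_i\|\le CH_i.\tag{C.6}$$

Since $Z_k=o(\phi_k)$, we get $w_k/\phi_k\to\lambda w_\infty$ and $W_k/\phi_k\to\lambda\|w_\infty\|$. By (B.4),

$$\frac{f(q_k)-f(\pi^*)}{\phi_k^2}\longrightarrow\tfrac12(1-\lambda)\lambda^2\|w_\infty\|^2 .$$

**Statement 3.** Let $z$ be a unit eigenfield for $\lambda$. It is smooth because it lies in the range of $\Lambda$. For small $r>0$, take $\sigma_0=\sigma[rz]$. Start at the entropic transport plan for the cost $\eta Kc_{\sigma_0}$, or at any coupling within a factor of two of it. Then $\|\zeta\|_\infty\le\log2$. Choose $K\ge k_1$ so large that $\theta_K\le r^3$.

By (B.3), $\bar w_K=rz+O(r^2)$ and $V_K=O(r^2)$. Induction using (C.5) with $i=K$ gives $\bar W_k\le Cr\le r_1$ for all $k\ge K$. Therefore $W_K\le Cr$, $W_k\to0$ and $H_K\le Cr^{3/2}$. By (C.6), $w_\infty=rz+O(r^{3/2})\ne0$. Shifting the index by $K$ does not change the limit $A$. ∎

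**Proof of Remark 2.2.** In that setting every $q_k$ is symmetric. Given a smooth $z\in\mathcal V$, choose $\varphi$ vanishing on the diagonal with $\partial\varphi=z$. Its antisymmetric part has the same $\partial\varphi$ and integrates to zero against $\bar q_k-\pi^*$. By (B.6), $\langle z,\bar w_k\rangle=O(\bar W_k^2)=o(\phi_k)$. Hence $w_\infty=0$. ∎

## D Proofs of Proposition 3.1 and Theorem 3.1

**Proof of Proposition 3.1.**

**Statement 1.** We may assume that $M$ affinely spans the ambient space. Completing the square in $c_{\pi^*}$ gives

$$D(x,y)=\int\big(|x-x'|^2-|y-x'|^2\big)^2d\rho(x')\ge4\operatorname{Var}_{x'\sim\rho}\langle x-y,x'\rangle\ge c|x-y|^2.$$

This proves the first-order condition.

Suppose that $\lambda\ge1$, and let $z$ be a unit eigenfield. The squared GW loss of $\sigma[rz]$ equals $2\Delta(\sigma[rz])$. Expanding it directly and by (B.4), and comparing the coefficients of $r^2$, we find

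$$4\iint\langle x-x',z(x)-z(x')\rangle^2\,d\rho\,d\rho=1-\lambda\le0.$$

So the nontrivial flow of $z$ preserves all Euclidean distances as well as $\rho$. This contradicts the hypothesis.

**Statement 2.** Parametrize the ellipsoid by $\mathbb S^d$. Put $N=d+1$, $a_i=\ell_i^2$ and $\Sigma=\operatorname{diag}(a_i)$. Both kernels become $(x-x')^\top\Sigma(x-x')$, and

$$D(x,y)=(x^\top\Sigma x-y^\top\Sigma y)^2+\tfrac4N|\Sigma(x-y)|^2.$$

Take the rotation field $z=x_i\mathbf e_j-x_j\mathbf e_i$. The moments $\int x_i^2\,d\rho=1/N$ and $\int x_i^2x_j^2\,d\rho=1/(N(N+2))$ give

$$\langle\Lambda z,z\rangle=\frac{16a_ia_j}{N^2},\qquad \|z\|^2=\frac{8(a_i^2+a_j^2)}{N^2}+\frac{8(a_i-a_j)^2}{N(N+2)}.$$

The claim follows from $\lambda\ge\langle\Lambda z,z\rangle/\|z\|^2$. ∎

**Proof of Theorem 3.1.** Put $b(\pi):=t+2N\int x_1y_2\,d\pi$. Then $c_\pi(x,y)=-x^\top A_{b(\pi)}y$, where $A_b:=I+b\,\mathbf e_1\mathbf e_2^\top$. In the first two coordinates, the polar decomposition $A_b=S_bO_b$ is

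$$S_b=\frac1{\sqrt{4+b^2}}\begin{pmatrix}2+b^2&b\\b&2\end{pmatrix},\qquad O_b=\frac1{\sqrt{4+b^2}}\begin{pmatrix}2&b\\-b&2\end{pmatrix}.$$

Both factors are the identity in the other coordinates. Since $|b(\pi)|\le t+2N$, the matrices $S_b$ that occur are uniformly positive definite. Up to functions of one variable, the cost $-x^\top A_by$ equals

$$\tfrac12(x-O_by)^\top S_b(x-O_by).\tag{D.1}$$

Its unique optimal coupling $\sigma_b\in\Gamma(\rho,\rho)$ is therefore given by $y=O_b^\top x$, and

$$b(\sigma_b)=G(b):=t+\frac{2b}{\sqrt{4+b^2}},\qquad G'(b)=\frac8{(4+b^2)^{3/2}}.$$

Choose $b_*>0$ so that $G'(b_*)$ equals the prescribed value, and set $t=b_*-2b_*/\sqrt{4+b_*^2}>0$. The function $b-G(b)$ is strictly increasing. Hence $b_*>t$ is the only fixed point of $G$, and $\pi^*:=\sigma_{b_*}$ is the only stationary coupling. After identifying the spheres by $O_{b_*}$, (D.1) gives the first-order condition.

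We check that $\lambda=G'(b_*)$. Here $\Lambda=2N\,z\otimes z$ with $z=\mathsf P\partial(x_1y_2)$, and (B.6) gives

$$b(\pi)-b_*=2N\langle z,w_\pi\rangle+O(W_\pi^2).$$

Since $W(\sigma_b)=O(|b-b_*|)$ and $G'(b_*)>0$, we have $z\ne0$. Take $\pi=\sigma[rz]$ and $\sigma=\sigma_{b(\pi)}$ in (B.5). The left side is nonpositive, so $w_\sigma=r\lambda z+O(r^{3/2})$. Thus

$$G(b(\pi))-b_*=\lambda\big(b(\pi)-b_*\big)+O(r^{3/2}),\qquad b(\pi)-b_*\asymp r.$$

Letting $r\to0$ gives $\lambda=G'(b_*)<1$, so $\pi^*$ is regular.

**Statement 1.** We claim that $W(p)\le r_*$ whenever $\tau$ and $\operatorname{gap}(p)$ are sufficiently small. Otherwise, a sequence of counterexamples has a weak limit $\pi\in\Gamma(\rho,\rho)$ with $W(\pi)\ge r_*$. Along this sequence the gradients converge uniformly. By Lemma A.1, every element of $\Gamma(\rho,\rho)$ is a limit of admissible competitors. So $\pi$ is stationary, which contradicts uniqueness.

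By Theorem 2.1, some iterate $p_j$ with $j\le C$ therefore has $W(p_j)\le r_*$. By (A.4), $\|p_j\|\le C$. Apply Theorem 2.2 from this iterate.

**Statement 2.** Use Lemma C.1 with $K=0$ and $\zeta=0$, and put $b_k:=b(\bar q_k)$. The minimum of (D.1) over $\Gamma(\mu,\nu)$ is $O(\tau^2)$. Hence $\int|x-O_{b_k}y|^2dq_k\le C(\theta_k+\tau^2)$, and so

$$|b(q_k)-G(b_k)|\le\chi_k:=C\big(\sqrt{\theta_k}+\tau\big).$$

We have $b_1=t+O(\tau^2)$ and $b_{k+1}=(kb_k+b(q_k))/(k+1)$. For large $\eta$ and small $\tau$, every $\chi_k$ is at most $t$. Induction then gives $b_k\ge0$.

Put $a_k:=b_*-b_k$. Since $G$ is concave on $[0,\infty)$,

$$b_*-b(q_k)\ge\lambda a_k-\chi_k,\qquad a_{k+1}\ge\frac{(k+\lambda)a_k-\chi_k}{k+1}.$$

Let $\phi_k=\prod_{j=1}^{k-1}\frac{j+\lambda}{j+1}\asymp k^{\lambda-1}$. Using (C.2) with $\alpha\in(2-2\lambda,1)$, we obtain

$$\frac{a_k}{\phi_k}\ge a_1-C\sum_{j<k}j^{-\lambda}\chi_j\ge a_1-C\sqrt{\theta_1}-C\tau k^{1-\lambda},\qquad \frac{\chi_k}{\phi_k}\le C\sqrt{\theta_1}+C\tau k^{1-\lambda}.$$

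For small $\tau$ we have $a_1\ge(b_*-t)/2$, and $\theta_1\to0$ as $\eta\to\infty$. Thus, for all $\eta\ge\eta_0$,

$$b_*-b(q_k)\ge c\,k^{\lambda-1}-C\tau .$$

Finally, $|b_*-b(q_k)|\le C(W(q_k)+\tau)$. It follows that $W(q_k)\ge c\,k^{\lambda-1}$ whenever $k\le c\,\tau^{-1/(1-\lambda)}$. ∎
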